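# A Short Proof of the Limit Theorems for Adaptive Confidence Intervals in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive confidence interval of Laber and Murphy (2011) is obtained by bootstrapping upper and lower bounds on the gap between the training error and the test error of a linear classifier. We give a short proof of the limit theorem for the gap and its bounds, and of the consistency of the bootstrap. The gap and the bounds are one value, the supremum and the infimum of a single process. A deterministic inequality removes the pretest from this process at all indices at once. As a result, no limit distribution is needed for the pretest statistic or for the bootstrapped coefficients. The same argument covers local alternatives.

Keywords: Bootstrap, Classification, Convexity, Pretesting, Test Error

## 1 Introduction

A linear classifier fitted to a training set $\{(X_i,Y_i)\}_{i=1}^n$ labels a new input $x$ by the sign of $x^t\hat\beta_n$. Inference for its test error is delicate when the limiting decision boundary carries positive probability, because the labels assigned there never stabilize. Laber and Murphy (2011), hereafter LM, address this with the Adaptive Confidence Interval (ACI). Their main result is the limit theorem for the bounds defining the ACI (their Theorem 3.1), together with its bootstrap counterpart (their Theorem 3.3). Related bounds are used for treatment regimes by Laber et al. (2014). The review of Laber and Qian (2018) restates the validity of the ACI for least squares and refers to LM for the proof.

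We prove both theorems for every loss and tuning sequence that LM allow. Beyond basic weak convergence theory, we use the classical limit theorems for a fixed Vapnik–Chervonenkis (VC) class and the fact that pointwise convergence of convex functions is locally uniform. We do not assume the asymptotic theory of convex M-estimators (Haberman 1989; Niemiro 1992), its bootstrap version (Bose and Chatterjee 2003), or the bootstrap theorem for general Donsker classes (Giné and Zinn 1990).

Several ideas are borrowed. The split into points on and off the boundary is due to LM. Removing an estimated index by equicontinuity is standard (van der Vaart and Wellner 2007, Theorem 2.1), as is treating the bootstrap as a triangular array. Lemma 4.2 is the convexity argument of Niemiro (1992) and Hjort and Pollard (1993), run under the joint law of the data and the resample. Our contribution is the reduction to one process and one inequality, Lemma 4.1. The proofs of LM are in an online supplement that we have not seen. Our comparison is therefore with the tools indicated by their article and its bibliography, and is not line by line.

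Section 2 explains the idea. Section 3 states the theorems and Section 4 proves them. Section 5 discusses the simplification and three points where the statements in LM need care.

## 2 Motivation

Let the training pairs be *iid* from $P$ on $\mathbb R^p\times\{-1,1\}$, with empirical measure $\mathbb P_n$. Let $\mathbb P_n^{(b)}$ be the empirical measure of $n$ independent draws from $\mathbb P_n$, and put
$$\mathbb G_n\triangleq\sqrt n(\mathbb P_n-P),\qquad \mathbb G_n^{(b)}\triangleq\sqrt n(\mathbb P_n^{(b)}-\mathbb P_n).$$
Given a loss $L$, let $\hat\beta_n$ and $\hat\beta_n^{(b)}$ be measurable minimizers of $\mathbb P_nL(X,Y,\beta)$ and $\mathbb P_n^{(b)}L(X,Y,\beta)$, defined arbitrarily when no minimizer exists. Let $\beta^*$ be the population minimizer. The scaled gap between training and test error is $\mathbb G_n1_{YX^t\hat\beta_n<0}$.

The ACI tests, for each $x$, whether $x^t\beta^*=0$. It then takes the most extreme linear labelings of the points at which the test accepts. The difficulty is that the acceptance region is random, moves with $n$, and sits inside a supremum over $\mathbb R^p$.

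However, the set of points at which the test or the fitted sign is wrong does not depend on the index of the supremum. It suffices to show that this one set has small probability, and for that a rate of convergence of the coefficients is enough.

## 3 Adaptive confidence interval

### 3.1 Construction of the bounds

For $\theta=(\beta,S,a)$, with $\beta\in\mathbb R^p$, $S$ a $p\times p$ matrix and $a>0$, and for $v\in\mathbb R^p$, define
$$f_{v,\theta}(x,y)\triangleq 1_{a(x^t\beta)^2\le x^tSx}\,1_{yx^tv<0}+1_{a(x^t\beta)^2>x^tSx}\,1_{yx^t\beta<0}.$$
Let $\mathcal F$ be the class of all these functions. With the denominator of the test statistic cleared, the bounds (7) and (8) of LM are
$$u(\nu,\theta)\triangleq\sup_{v}\nu f_{v,\theta},\qquad \ell(\nu,\theta)\triangleq\inf_{v}\nu f_{v,\theta}.$$
The choice $\theta=(\beta^*,0,1)$ gives a test that never errs. Thus $\mathcal F$ also contains
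$$f_v(x,y)\triangleq1_{x^t\beta^*=0}\,1_{yx^tv<0}+1_{x^t\beta^*\ne0}\,1_{yx^t\beta^*<0}.$$
Directly from the definitions, for $\theta=(\beta,S,a)$,
$$f_{\beta,\theta}=1_{yx^t\beta<0},\qquad f_\beta=f_{\sqrt n(\beta-\beta^*)}.\tag{1}$$

### 3.2 Properties of the bounds

The assumptions are those of LM.

(A1) The map $\beta\mapsto L(x,y,\beta)$ is convex for every $(x,y)$.

(A2) The risk $Q(\beta)\triangleq PL(X,Y,\beta)$ is finite everywhere.

(A3) $Q$ has a unique minimizer $\beta^*$.

(A4) A measurable subgradient $g(X,Y,\beta)$ of $L$ is square integrable for each $\beta$ near $\beta^*$.

(A5) $Q$ is twice continuously differentiable at $\beta^*$, with positive definite Hessian $H$.

(A6) $a_n\to\infty$ and $a_n/n\to0$.

Write $g^*\triangleq g(\cdot,\cdot,\beta^*)$ and $\Sigma\triangleq H^{-1}\mathrm{Cov}(g^*)H^{-1}$. The definition of the bounds in LM divides by $X^t\Sigma X$, and so presupposes that this quantity is positive. Throughout, we keep only the weaker requirement
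$$P(X\neq0,\ X^t\beta^*=0,\ X^t\Sigma X=0)=0.\tag{2}$$
Section 5 shows that it cannot be dropped.

Let $\mathbb G$ be the tight $P$-Brownian bridge indexed by $\mathcal F$ and the coordinates of $g^*$. It is centered Gaussian with covariance $Pff'-Pf\,Pf'$. Set
$$\mathbb B(\beta^*)\triangleq\mathbb Gf_0,\qquad \mathbb V(v)\triangleq\mathbb Gf_v-\mathbb Gf_0,\qquad z_\infty\triangleq-H^{-1}\mathbb Gg^*.$$
Since $f_v-f_0=1_{x^t\beta^*=0}1_{yx^tv<0}$, these are the limit variables of LM, with their joint law made explicit.

**Theorem 3.1** (LM, Theorem 3.1). *Under (A1)–(A6), the following hold jointly.*

1. $\mathbb G_n1_{YX^t\hat\beta_n<0}\rightsquigarrow\mathbb V(z_\infty)+\mathbb B(\beta^*)$.
2. $u(\mathbb G_n,\hat\beta_n,\Sigma,a_n)\rightsquigarrow\sup_v\mathbb V(v)+\mathbb B(\beta^*)$ *and* $\ell(\mathbb G_n,\hat\beta_n,\Sigma,a_n)\rightsquigarrow\inf_v\mathbb V(v)+\mathbb B(\beta^*)$.

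For the bootstrap, let $\hat\Sigma_n\to\Sigma$ in probability. Let $W_n$ be the pair $(u,\ell)$ evaluated at $(\mathbb G_n,\hat\beta_n,\Sigma,a_n)$, and let $W_n^{(b)}$ be the pair evaluated at $(\mathbb G_n^{(b)},\hat\beta_n^{(b)},\hat\Sigma_n,a_n)$. Write $\mathbb E_M$ for expectation given the data, and $BL_1(\mathbb R^2)$ for the 1-Lipschitz functions bounded by 1.

**Theorem 3.2** (LM, Theorem 3.3). *Under (A1)–(A6),*
$$\sup_{h\in BL_1(\mathbb R^2)}\big|\mathbb Eh(W_n)-\mathbb E_Mh(W_n^{(b)})\big|\to0\quad\text{in probability.}$$

If $P(X^t\beta^*=0)=0$, then $\mathbb V\equiv0$. In that case the gap, both bounds and the bootstrapped bounds all have the limit $\mathbb B(\beta^*)$.

### 3.3 Local alternatives

Now let the $n$th training set be *iid* from $P_n$, and put $\mathbb G_n\triangleq\sqrt n(\mathbb P_n-P_n)$. Assume the following.

(B1) The minimizer of $P_nL(X,Y,\beta)$ is $\beta_n^*=\beta^*+\Gamma/\sqrt n$.

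(B2) On every uniformly bounded $P$-Donsker class, with the coordinates of $g^*$ adjoined, $\mathbb G_n$ has the same weak limit under $P_n$ as under $P$.

(B3) $\sqrt n(\hat\beta_n-\beta_n^*)=-H^{-1}\mathbb G_ng^*+o_{P_n}(1)$.

LM do not mention $g^*$ in (B2). This makes no difference when $g^*$ is bounded. For unbounded $g^*$ the conclusion can fail if it is left out, as shown in Section 5.

**Theorem 3.3** (LM, Theorem 3.5). *Under (A1)–(A6) and (B1)–(B3), the conclusions of Theorem 3.1 hold under $P_n$, with $z_\infty+\Gamma$ in place of $z_\infty$.*

## 4 Proofs

We use two standard facts.

**(F1)** (van der Vaart and Wellner 1996, Theorems 2.4.3, 2.6.7 and 2.8.9.) Let $\mathcal F$ be a VC class of indicators, jointly Borel in the observation and a Euclidean parameter. The $P$-Brownian bridge $\mathbb G$ has a tight version in $l^\infty(\mathcal F)$ whose paths are uniformly continuous in $L_1(P)$. Suppose that probability measures $R_n$ satisfy
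$$\sup_{f,f'\in\mathcal F}|(R_n-P)ff'|\to0.$$
Then the empirical process of $n$ independent draws from $R_n$ converges weakly to $\mathbb G$. The empirical measures $R_n=\mathbb P_n$ satisfy this condition almost surely.

**(F2)** (Hjort and Pollard 1993, Lemma 1.) If random convex functions on $\mathbb R^p$ converge in probability at each point to a fixed finite function, then they converge in probability uniformly on compact sets.

Each member of our class $\mathcal F$ is a fixed Boolean combination of three sets $\{\phi<0\}$, with $\phi$ in the finite-dimensional span of the functions $yx_j$ and $x_jx_k$. Hence $\mathcal F$ is VC (van der Vaart and Wellner 1996, Lemmas 2.6.15, 2.6.17 and 2.6.18). Taking $R_n=P$ and $R_n=\mathbb P_n$ in (F1) gives, in $l^\infty(\mathcal F)$,
$$\mathbb G_n\rightsquigarrow\mathbb G,\qquad\mathbb G_n^{(b)}\rightsquigarrow\mathbb G\ \text{ given the data, almost surely.}\tag{3}$$
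By the multivariate central limit theorem, the first convergence holds jointly with $\mathbb G_ng^*\rightsquigarrow\mathbb Gg^*$.

Below, $\mathbb E$, $\Pr$, $o_P$ and $O_P$ refer to the joint law of the data and the resample. This law is completed, so that suprema over Borel parameter sets are measurable. Norms are Euclidean or operator norms.

### 4.1 Three lemmas

Define the margin of a point $x\neq0$ by
$$m(x)\triangleq\begin{cases}|x^t\beta^*|/\|x\|,&x^t\beta^*\ne0,\\ (x^t\Sigma x)^{1/2}/\|x\|,&x^t\beta^*=0,\end{cases}$$
and let $m(0)\triangleq\infty$. Put $F(t)\triangleq P(m(X)\le t)$. Condition (2) says that $m(X)>0$ almost surely, so $F(t)\downarrow0$ as $t\downarrow0$. For $\theta=(\beta,S,a)$, put
$$r(\theta)\triangleq(1+\sqrt a)\|\beta-\beta^*\|+\|S-\Sigma\|^{1/2}+(\|S\|/a)^{1/2}.$$

**Lemma 4.1.** *For every $\theta$, $\ \sup_vP|f_{v,\theta}-f_v|\le F(r(\theta))$.*

*Proof.* We show that the two functions agree whenever $m(x)>r(\theta)$. Both vanish at $x=0$ and are unchanged by positive rescaling of $x$, so take $\|x\|=1$.

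If $x^t\beta^*=0$, then
$$x^tSx\ge m(x)^2-\|S-\Sigma\|>a\|\beta-\beta^*\|^2\ge a(x^t\beta)^2,$$
and both functions equal $1_{yx^tv<0}$.

If $x^t\beta^*\neq0$, then $|x^t\beta^*|>\|\beta-\beta^*\|+(\|S\|/a)^{1/2}$. Hence $x^t\beta$ has the sign of $x^t\beta^*$, and $a(x^t\beta)^2>\|S\|\ge x^tSx$. Both functions equal $1_{yx^t\beta^*<0}$. ∎

The next lemma treats the two estimators together by centering both at $\beta^*$.

**Lemma 4.2.** *Let $(\mu_n,\beta_n)$ be either $(\mathbb P_n,\hat\beta_n)$ or $(\mathbb P_n^{(b)},\hat\beta_n^{(b)})$, and let $\mathbb D_n\triangleq\sqrt n(\mu_n-P)$. Under (A1)–(A5),*
$$\sqrt n(\beta_n-\beta^*)=-H^{-1}\mathbb D_ng^*+o_P(1)=O_P(1).$$

*Proof.* For $f\in L_2(P)$ we have $\mathbb E(\mathbb G_nf)^2\le Pf^2$, $\mathbb E_M\mathbb G_n^{(b)}f=0$ and $\mathbb E_M(\mathbb G_n^{(b)}f)^2\le\mathbb P_nf^2$. In both cases, therefore,
$$\mathbb E(\mathbb D_nf)^2\le2Pf^2.\tag{4}$$
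Also $Pg^*$ is a subgradient of $Q$ at $\beta^*$, so $Pg^*=\nabla Q(\beta^*)=0$.

Fix $s\in\mathbb R^p$ and suppress $(x,y)$. For $\eta>0$, put
$$\rho_\eta\triangleq\frac{L(\beta^*+\eta s)-L(\beta^*)}{\eta}-s^tg^*.$$
By convexity, $\rho_\eta$ decreases as $\eta\downarrow0$, and $0\le\rho_\eta\le s^t\{g(\beta^*+\eta s)-g^*\}$. Thus $\rho_\eta\in L_2(P)$ for small $\eta$, by (A4). By (A5), $P\rho_\eta=\frac\eta2s^tHs+o(\eta)$. It follows that $\rho_\eta\downarrow0$ almost surely, and that $P\rho_\eta^2\to0$ by dominated convergence. Taking $\eta=n^{-1/2}$ and using (4),
$$\begin{aligned}A_n(s)&\triangleq n\mu_n\{L(\beta^*+s/\sqrt n)-L(\beta^*)\}\\&=s^t\mathbb D_ng^*+\sqrt nP\rho_\eta+\mathbb D_n\rho_\eta\\&=s^t\mathbb D_ng^*+\tfrac12s^tHs+o_P(1).\end{aligned}$$

By (F2), applied to $A_n(s)-s^t\mathbb D_ng^*$, the remainder is uniform on compact sets. By (4), $\zeta_n\triangleq-H^{-1}\mathbb D_ng^*$ is $O_P(1)$. Hence for each $\epsilon>0$, uniformly over $\|w\|=\epsilon$,
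$$A_n(\zeta_n+w)-A_n(\zeta_n)=\tfrac12w^tHw+o_P(1).$$
With probability tending to one, this is positive on the whole sphere. The convex function $A_n$ then attains its minimum, and every minimizer, including $\sqrt n(\beta_n-\beta^*)$, is within $\epsilon$ of $\zeta_n$. ∎

**Lemma 4.3.** *Let $\nu_n$ be $\mathbb G_n$ or $\mathbb G_n^{(b)}$, converging as in (3). Let $\theta_n=(\beta_n,S_n,a_n)$ satisfy $\beta_n-\beta^*=O_P(n^{-1/2})$, $S_n-\Sigma=o_P(1)$ and (A6). Then*
$$\Delta_n\triangleq\sup_v|\nu_nf_{v,\theta_n}-\nu_nf_v|=o_P(1).$$

*Proof.* The hypotheses give $r(\theta_n)=o_P(1)$, and so $F(r(\theta_n))=o_P(1)$. For $\delta>0$, let
$$\omega_\delta(\nu)\triangleq1\wedge\sup\{|\nu f-\nu f'|:f,f'\in\mathcal F,\ P|f-f'|\le\delta\}.$$
This is a bounded Lipschitz function on $l^\infty(\mathcal F)$. By Lemma 4.1 and (3),
$$\mathbb E(1\wedge\Delta_n)\le\Pr\{F(r(\theta_n))>\delta\}+\mathbb E\,\omega_\delta(\nu_n)\longrightarrow\mathbb E\,\omega_\delta(\mathbb G).$$
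In the bootstrap case, condition on the data first and then use bounded convergence. The limit tends to zero as $\delta\downarrow0$, because $\mathbb G$ has uniformly continuous paths. ∎

### 4.2 Proofs of the theorems

Let $\Phi(\nu)\triangleq(\sup_v\nu f_v,\ \inf_v\nu f_v)$, a Lipschitz map from $l^\infty(\mathcal F)$ to $\mathbb R^2$.

*Proof of Theorem 3.1.* Put $z_n\triangleq\sqrt n(\hat\beta_n-\beta^*)$. By (3) and Lemma 4.2, $(\mathbb G_n,z_n)\rightsquigarrow(\mathbb G,z_\infty)$. By (1) and Lemma 4.3,
$$\big(\mathbb G_n1_{YX^t\hat\beta_n<0},\ W_n\big)=\big(\mathbb G_nf_{z_n},\ \Phi(\mathbb G_n)\big)+o_P(1).$$
Since $\mathbb Gf_v=\mathbb V(v)+\mathbb B(\beta^*)$, the continuous mapping theorem finishes the proof once $(\nu,v)\mapsto\nu f_v$ is shown to be almost surely continuous at $(\mathbb G,z_\infty)$.

Call $v$ *generic* if $P(X\ne0,\ X^t\beta^*=0,\ X^tv=0)=0$. If $v$ is generic and $v_k\to v$, then $f_{v_k}\to f_v$ almost everywhere, and so in $L_1(P)$. If also $\nu_k\to\nu$ uniformly and $\nu$ is $L_1(P)$-continuous, then $\nu_kf_{v_k}\to\nu f_v$.

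By (2), for $P$-almost every nonzero $x$ with $x^t\beta^*=0$, the variable $x^tz_\infty$ is normal with positive variance, and so is almost surely nonzero. By Fubini's theorem, $z_\infty$ is almost surely generic. ∎

*Proof of Theorem 3.2.* By Lemma 4.2, Lemma 4.3 applies with $\nu_n=\mathbb G_n^{(b)}$ and $\theta_n=(\hat\beta_n^{(b)},\hat\Sigma_n,a_n)$. We have
$$\sup_{h\in BL_1(\mathbb R^2)}\big|\mathbb E_Mh(W_n^{(b)})-\mathbb E_Mh(\Phi(\mathbb G_n^{(b)}))\big|\le2\,\mathbb E_M(1\wedge\Delta_n),$$
and the right side tends to zero in mean. By (3), the conditional law of $\Phi(\mathbb G_n^{(b)})$ almost surely converges weakly to the law of $\Phi(\mathbb G)$. By Theorem 3.1, the law of $W_n$ has the same limit. The bounded Lipschitz distance metrizes weak convergence on $\mathbb R^2$, so the triangle inequality gives the result. ∎

*Proof of Theorem 3.3.* Conditions (B1)–(B3) give $(\mathbb G_n,z_n)\rightsquigarrow(\mathbb G,z_\infty+\Gamma)$ under $P_n$. Lemma 4.1 is deterministic, and Lemma 4.3 uses the sampling law only through its stated hypotheses, so both still apply. The shift by $\Gamma$ leaves the variance of $x^tz_\infty$ unchanged. The proof of Theorem 3.1 therefore applies word for word. ∎

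## 5 Discussion

Three features keep the proof short. First, the two terms in each bound are never separated, and the supremum is never localized, because Lemma 4.1 holds for all $v$ at once. Second, the bootstrapped coefficients enter only through $\sqrt{a_n}\|\hat\beta_n^{(b)}-\beta^*\|=o_P(1)$. The factor 2 in (4) thus takes the place of a bootstrap limit theorem for M-estimators. Third, fixed sampling, resampling and local alternatives all use the same approximation, Lemma 4.3.

We close with three examples on the scope of the statements. None is used in the proofs.

*Condition (2) cannot be dropped.* Let $X\equiv(0,1)^t$, let $Y$ be a fair sign, and take $L=\frac12(\beta_1-y)^2+\frac12(\beta_2-y\beta_1)^2$. Then (A1)–(A5) hold, with $\beta^*=0$ and $\Sigma=\mathrm{diag}(1/4,0)$. With probability tending to one, $X^t\hat\beta_n=\bar Y^2/(2-\bar Y^2)$ is positive and the test rejects. The gap and both bounds then equal $\mathbb G_n1_{Y=-1}$, whose limit is $N(0,1/4)$. But $\mathbb V(z_\infty)+\mathbb B(\beta^*)=0$.

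*Condition (B2) must control $g^*$.* Let $p=1$ and $L=\frac12(\beta-yx)^2$. Under $P$, let $X\equiv1$ and let $Y$ be a fair sign. Put
$$P_n=(1-2/n)P+n^{-1}\delta_{(n+\sqrt n,\,1)}+n^{-1}\delta_{(n,\,-1)}.$$
Then (B1) holds with $\Gamma=1$, and (B3) holds with no remainder. Samples from $P_n$ and $P$ can be coupled to differ in $O_P(1)$ observations, so (B2) holds for bounded classes. Yet $\hat\beta_n$ converges in law to a difference of independent Poisson(1) variables. When that difference is nonzero, the test rejects everywhere and $u$ is asymptotically $N(0,1/4)$. The claimed limit of $u$ is nonnegative, since $\mathbb V(0)=\mathbb B(\beta^*)=0$.

*A linear Bayes boundary does not make the bounds asymptotically equal.* Corollaries 3.2 and 3.4 of LM assert equal limits under either the margin condition $P(X^t\beta^*=0)=0$ or a linear Bayes boundary. The first case was obtained in Section 3.2. The second fails in general. Take squared error loss and $X=(1,T)^t$, with $T$ uniform on $\{-1,0,1\}$ and $P(Y=1\mid T)=1/2+T/4$. Then $\beta^*=(0,1/2)^t$ gives the Bayes rule. Here $\mathbb V(0)=0$, while $\mathbb V((1,0)^t)$ has variance $5/36$. Thus $\sup_v\mathbb V(v)>\inf_v\mathbb V(v)$ almost surely, and the two bounds have different limit laws. The theorems of Section 3 are unaffected.
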